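\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\I}{\mathcal{I}}
\newcommand{\MI}{\mathsf{MI}}
\newcommand{\MC}{\mathsf{MC}}
\newcommand{\LV}{\textbf{LV}}
\newcommand{\UV}{\textbf{UV}}
\newcommand{\EV}{\textbf{EV}}
\newcommand{\IM}{\textbf{IM}}

\begin{document}

\title{A Short Proof of the Data Complexity Bounds for Database Inconsistency Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Parisi and Grant classified the data complexity of eight inconsistency measures for relational databases with denial constraints. We give a short proof of the whole classification, after correcting a slip in the definition of the three-valued measure. The only hardness result we assume is the parsimonious Cook--Levin theorem, and all lower bounds hold for one relation with two functional dependencies. A single database with five tuples per clause gives every lower bound for the deletion-based, three-valued and probabilistic measures. A second one handles the counting measure.

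The two tables of rationality postulates in the same paper do not hold as printed. We correct four entries and prove the resulting tables, provided that distinct constraints are kept as distinct formulas.
\end{abstract}

\section{Introduction}

A database that violates its integrity constraints can still be queried and repaired~\cite{ABC99}, and it is useful to know how badly it violates them. For propositional knowledge bases there are many ways to express this by a number, and both their properties~\cite{Thimm18} and their complexity~\cite{TW19} have been studied in detail. Parisi and Grant~\cite{PG19} carried these measures over to databases with denial constraints. Their complexity theorem \cite[Theorem~3]{PG19}, shown in Table~\ref{tab:complexity}, is the subject of this paper.

The arguments in the literature take a separate route for each hard measure. The measure $\I_H$ counts the deletions needed to restore consistency. It has been studied through cardinality repairs and independent sets in conflict graphs~\cite{Bertossi18,LK17b}, and Bertossi~\cite{Bertossi18} showed that its normalized version is $FP^{NP[\log n]}$-complete for two functional dependencies (FDs). For $\I_A$, which counts repairs, \cite{PG19} appeals to the dichotomy theorem of Livshits and Kimelfeld~\cite{LK17}. The measure $\I_\eta$ is related to consistency checking in probabilistic databases, whose hardness derives from probabilistic satisfiability~\cite{FFP14,GKP88}. Under FDs, $1/(1-\I_\eta)$ is also the fractional chromatic number of the conflict graph. The classical hardness proofs for that parameter use the ellipsoid method~\cite{GLS81} or the PCP theorem~\cite{LY94}.

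The preprint~\cite{PG19} states its theorems without proofs. We did not have access to the full text of its later versions~\cite{PG20,PG23}, so our comparison is with the arguments just listed, and our corrections concern~\cite{PG19} only.

\vspace*{1mm}
\noindent\textbf{Contribution.}
\begin{itemize}
\item We show that one construction suffices for $\I_H$, $\I_C$ and $\I_\eta$ (Proposition~\ref{prop:gadget}). We take Karp's encoding of a formula by its literal occurrences~\cite{Karp72} and pad every clause with \emph{two} copies of a fresh variable. A satisfying assignment then splits the database into five consistent sets, whereas for an unsatisfiable formula every consistent set has less than a fifth of the tuples. This is the new step, and it removes the need for any intermediate graph or probabilistic problem.
\item We combine this with standard techniques, credited and proved where they are used, to obtain all of Table~\ref{tab:complexity} (Theorem~\ref{th:main}). The upper bounds hold for every fixed set of denial constraints, and the lower bounds for one fixed pair of FDs. We rely only on the parsimonious Cook--Levin theorem and on basic solutions of linear programs. The definition of $\I_C$ needs a small correction, explained in Section~\ref{sec:measures}.
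\item The other two theorems of~\cite{PG19} are tables of postulates, and they cannot be proved as printed. Section~\ref{sec:postulates}, which is independent of the complexity proof, corrects four entries. It then proves both tables together, under the convention that distinct constraints give distinct formulas.
\end{itemize}

\section{Preliminaries}

\subsection{Notation for Relational Databases}

A database $D$ is a finite set of tuples over a database scheme. A \emph{denial constraint} is a universally quantified formula $\neg R_1(\bar x_1)\vee\dots\vee\neg R_k(\bar x_k)\vee\theta$, where $k\ge1$ and $\theta$ is built from comparisons of variables and constants. A \emph{violation} is the set of at most $k$ tuples in an instantiation that makes $\theta$ false. An FD $X\to Y$ is the denial constraint violated by two tuples that agree on $X$ and differ on $Y$.

Given a finite set of denial constraints, a set of tuples is \emph{consistent} if it contains no violation. Thus subsets of consistent sets are consistent. We write $\MI(D)$ and $\MC(D)$ for the families of minimal inconsistent and of maximal consistent subsets of $D$. A tuple $t$ is \emph{contradictory} if $\{t\}$ is inconsistent, which never happens under FDs. It is \emph{problematic} if it lies in a member of $\MI(D)$, and \emph{free} otherwise.

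\subsection{Review of Database Inconsistency Measures}\label{sec:measures}

\begin{definition}[Measures~\cite{PG19}]\label{def:measures}
All the measures are $0$ on consistent databases. For an inconsistent $D$:
\begin{itemize}
\item $\I_B(D)=1$, \ $\I_M(D)=|\MI(D)|$, \ $\I_\#(D)=\sum_{X\in\MI(D)}1/|X|$.
\item $\I_P(D)$ is the number of problematic tuples.
\item $\I_A(D)$ is $|\MC(D)|-1$ plus the number of contradictory tuples.
\item $\I_H(D)$ is the least size of a set $X\subseteq D$ that meets every member of $\MI(D)$, that is, such that $D\setminus X$ is consistent.
\item $\I_\eta(D)=1-\max_\pi\min_{t\in D}\Pr_{S\sim\pi}[t\in S]$, where $\pi$ ranges over the probability distributions on the consistent subsets of $D$.
\item $\I_{hs}(D)+1$ is the least number of consistent sets covering $D$, or $\infty$ if there is no such cover.
\item $\I_{nc}(D)=|D|-s+1$, where $s$ is the least size of an inconsistent subset.
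\end{itemize}
\end{definition}

In~\cite{PG19}, $\I_\eta$ and $\I_{hs}$ are phrased propositionally. Each tuple is an atom, and each violated constraint $c$ becomes the conjunction $g(c)$ of the clauses $\bigvee_{t\in V}\neg t$ over its violations $V\subseteq D$. An interpretation satisfies all the $g(c)$ exactly when its true atoms form a consistent set, which gives the form above.

The remaining measure $\I_C$ uses Priest's truth values $F<B<T$, where $\wedge$ is the minimum, $\vee$ is the maximum, and $\neg B=B$. Every tuple gets $T$ or $B$, no $g(c)$ may get $F$, and $\I_C(D)$ is the least possible number of tuples with value $B$.\footnote{The printed definition asks that $g(c)$ get $T$. This is impossible for an inconsistent database, since no negated atom gets $T$. We use the reading required by Example~4 and Proposition~4 of~\cite{PG19}.} The clause of a violation avoids $F$ exactly when one of its tuples gets $B$. So the tuples with value $B$ must just meet every violation, and
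\begin{equation}\label{eq:CH}
\I_C=\I_H .
\end{equation}

\subsection{Problems and Complexity Classes}

\begin{definition}[Problems]
Fix a scheme, a set of denial constraints and a measure $\I$. Given $D$ and a rational $v\ge0$ in binary, \LV, \UV\ and \EV\ ask whether $\I(D)\ge v$ (for $v>0$), whether $\I(D)\le v$, and whether $\I(D)=v$, respectively. \IM\ asks for the value $\I(D)$.
\end{definition}

A language is in $D^p$ if it is the intersection of an $NP$ language and a $coNP$ language. $FP^{NP}$ consists of the functions computable in polynomial time with an $NP$ oracle, and $FP^{NP[\log n]}$ allows only logarithmically many queries. Our reductions between functions make a single oracle call.

A $\#P$ function counts the witnesses accepted by a polynomial-time verifier. This class is closed under sums and products, and it contains the polynomial-time functions with values in $\mathbb N$. The class $CP$~\cite{Wagner86}, also called $PP$, consists of the conditions $f(w)\ge h(w)$ with $f\in\#P$ and $h\in FP$. One may equally allow $h\in\#P$: if the witnesses for $h$ have length $p$, then $2^p-h\in\#P$, and the condition reads $f+(2^p-h)\ge 2^p$.

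We use two textbook facts.
\begin{description}
\item[Cook--Levin theorem, parsimonious form~\cite{AB09}.] For a fixed polynomial-time verifier, one can compute from $w$ in polynomial time a 3CNF formula with exactly as many models as $w$ has witnesses. Each clause has three literals, with repetitions allowed.
\item[Basic solutions~\cite{Schrijver86}.] A feasible and bounded linear program $\max\{cx\mid Ax=b,\ x\ge0\}$ has an optimal solution whose nonzero entries correspond to linearly independent columns of $A$.
\end{description}

\section{Complexity of Database Inconsistency Measures}

\begin{table}[t]
\centering
\begin{tabular}{||l||c|c|c||c||}
\hline
Measure(s) & \LV & \UV & \EV & \IM\\
\hline\hline
$\I_B,\I_M,\I_\#,\I_P$ & $P$ & $P$ & $P$ & $FP$\\
\hline
$\I_A$ & $CP$ & $CP$ & $CP$ & $\#P$-complete\\
\hline
$\I_H,\I_C$ & $coNP$-complete & $NP$-complete & $D^p$-complete & $FP^{NP[\log n]}$-complete\\
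\hline
$\I_\eta$ & $coNP$-complete & $NP$-complete & $D^p$ & $FP^{NP}$\\
\hline
\end{tabular}
\vspace*{2mm}
\caption{Data complexity of the four problems \cite[Table~4]{PG19}. (The \UV\ column is mislabelled \LV\ there.)}
\label{tab:complexity}
\end{table}

\subsection{Lower Bounds}

All lower bounds use the following scheme and FDs:
\begin{equation}\label{eq:scheme}
R(\mathit{Clause},\mathit{Choice},\mathit{Var},\mathit{Value}),\qquad
\mathit{Clause}\to\mathit{Choice},\quad \mathit{Var}\to\mathit{Value}.
\end{equation}
We write the literals $x$ and $\neg x$ as $(x,1)$ and $(x,0)$, and call $(x,b)$ the literal of the tuple $R(i,j,x,b)$. A set of tuples is consistent exactly when it uses at most one choice $j$ for each clause $i$, and some assignment makes all its literals true.

\begin{definition}[Padded database]
Let $\varphi=C_1\wedge\dots\wedge C_m$ be a 3CNF formula and $z$ a fresh variable. Put $C'_0=\neg z$, and $C'_i=C_i\vee z\vee z$ for $1\le i\le m$. The database $D_\varphi$ consists of the $5m+1$ tuples $R(i,j,x,b)$ such that $(x,b)$ is the $j$-th literal of $C'_i$.
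\end{definition}

\begin{example}
For $\varphi=x\vee\neg y\vee w$, the tuples are $R(0,1,z,0)$, $R(1,1,x,1)$, $R(1,2,y,0)$, $R(1,3,w,1)$, $R(1,4,z,1)$ and $R(1,5,z,1)$.
\end{example}

\begin{proposition}\label{prop:gadget}
If $\varphi$ is satisfiable, then $\I_H(D_\varphi)=4m$ and $\I_\eta(D_\varphi)\le\frac45$. Otherwise, $\I_H(D_\varphi)=4m+1$ and $\I_\eta(D_\varphi)\ge\frac{4m+1}{5m+1}>\frac45$.
\end{proposition}

\begin{proof}
A consistent set has at most one tuple from each $C'_i$. Size $m$ is always possible, by taking $z$ from each of $C'_1,\dots,C'_m$. Size $m+1$ requires $\neg z$ and a true literal from each $C_i$, so it is possible exactly when $\varphi$ is satisfiable. This gives $\I_H$.

If $\varphi$ is unsatisfiable, then under any distribution the probabilities of the $5m+1$ tuples add up to the expected size of a consistent set, which is at most $m$. So some tuple has probability at most $m/(5m+1)$.

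Now let $\sigma$ satisfy $\varphi$, and let $\bar\sigma$ be the opposite assignment. Consider the five assignments
\[
\tau_0=(\sigma,\,z=0),\qquad \tau_1=\tau_3=(\sigma,\,z=1),\qquad \tau_2=\tau_4=(\bar\sigma,\,z=1).
\]
We give each literal occurrence to an assignment that makes it true. Give $\neg z$ to $\tau_0$. For $i\ge1$, give $\tau_0$ one literal of $C_i$ that is true under $\sigma$. A second literal of $C_i$ goes to whichever of $\tau_1,\tau_2$ makes it true, and a copy of $z$ goes to the other. The third literal and the other copy of $z$ go to $\tau_3,\tau_4$ in the same way. None of the five receives two tuples of one clause, so we have split $D_\varphi$ into five consistent sets. Choosing one of them uniformly gives every tuple probability $1/5$.
\qed
\end{proof}

\begin{corollary}\label{cor:hard}
Under~\eqref{eq:scheme}, \UV\ is $NP$-hard and \LV\ is $coNP$-hard for both $\I_H$ and $\I_\eta$. For $\I_H$, \EV\ is $D^p$-hard and \IM\ is $FP^{NP[\log n]}$-hard.
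\end{corollary}

\begin{proof}
For the first sentence, use the thresholds of Proposition~\ref{prop:gadget}. For the second, take a list of 3CNF formulas with $m$ clauses in total, and let $D$ be the union of their padded databases, with clause names and variables (including $z$) renamed apart. No violation involves two parts, so
\[
\I_H(D)=4m+u,\qquad\text{where $u$ is the number of unsatisfiable formulas in the list.}
\]
We finish with the standard arguments of~\cite{PY84} and~\cite{Krentel88}.

For the list $\varphi,\varphi,\psi$, we have $u=1$ exactly when $\varphi$ is satisfiable and $\psi$ is not. By the Cook--Levin theorem, every $D^p$ language reduces to this condition.

Next, consider a clocked polynomial-time machine that asks $q=O(\log|w|)$ queries to an $NP$ oracle on input $w$, padded so that it asks exactly $q$ whatever the answers. Read a string of $q$ answers as a binary number, with the first answer most significant. Call it \emph{supported} if, in the run with these answers, every query answered $1$ is a yes-instance. The correct string $a$ is the largest supported one, because a larger string first departs from $a$ by answering $1$ to a no-instance. For $1\le j<2^q$, the statement ``some supported string is at least $j$'' is in $NP$, so it translates into a 3CNF formula $\varphi_j$. For this polynomially long list, $u=2^q-1-a$. One value of $\I_H$ therefore yields $a$, and with it the output of the machine.
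\qed
\end{proof}

For $\I_A$ we let each satisfied clause double the number of repairs. The following construction is a variant of one that Calautti et al.~\cite{CLPS22} use, with the same two FDs, to prove inapproximability.

\begin{proposition}\label{prop:count}
Under~\eqref{eq:scheme}, \IM\ is $\#P$-hard for $\I_A$.
\end{proposition}

\begin{proof}
Let $\varphi$ be a CNF formula with $n$ variables. Add the clause $x\vee\neg x$ for each variable $x$, and then take $n+1$ copies of every clause. The resulting clauses $C_1,\dots,C_m$ have the same models as $\varphi$. Put
\[
E=\{R(i,j,x,b)\mid (x,b)\text{ occurs in }C_i,\ j\in\{0,1\}\}.
\]
Choose an assignment $\sigma$ and a bit $j_i$ for each clause $C_i$ that $\sigma$ satisfies, and collect all the tuples $R(i,j_i,x,\sigma(x))$ of $E$. The sets obtained in this way are consistent, and every consistent set lies in one of them. Each of them mentions every variable and every satisfied clause, so different choices give incomparable sets. Hence these sets are exactly the members of $\MC(E)$, and
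\[
\I_A(E)+1=|\MC(E)|=\sum_\sigma 2^{\,|\{i\,:\,\sigma\text{ satisfies }C_i\}|}.
\]
Each model contributes $2^m$. All other assignments together contribute at most $2^n\cdot2^{m-n-1}<2^m$. So $\varphi$ has exactly $\lfloor(\I_A(E)+1)/2^m\rfloor$ models.
\qed
\end{proof}

\subsection{Upper Bounds}

A set of FDs is a \emph{chain} if, for each relation, the left-hand sides are totally ordered by inclusion.

\begin{proposition}\label{prop:upper}
The memberships in Table~\ref{tab:complexity} hold for every fixed set of denial constraints. For a chain of FDs, $\I_A$ is computable in polynomial time.
\end{proposition}

\begin{proof}
\emph{Measures $\I_B,\I_M,\I_\#,\I_P$.} Minimal inconsistent sets are violations, so their size is bounded by a constant. Hence we can test consistency and list $\MI(D)$ in polynomial time. The four values can be read off this list.

\emph{Measure $\I_A$.} Compute one member $S_0$ of $\MC(D)$ greedily. Then $\I_A(D)$ counts the contradictory tuples and the members of $\MC(D)\setminus\{S_0\}$. Both are recognizable in polynomial time, since maximality can be tested one tuple at a time. So $\I_A\in\#P$. The three decision problems are comparisons of $\#P$ functions, and so lie in $CP$. Indeed, \LV\ is $\I_A\ge\lceil v\rceil$ and \UV\ is $\lfloor v\rfloor\ge\I_A$. For \EV, reject if $v$ is not an integer, and otherwise use the familiar squaring trick and test $2v\,\I_A\ge\I_A^2+v^2$.

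\emph{Measures $\I_H=\I_C$ and $\I_\eta$.} Let $d=|D|\ge1$. Each of these measures is the least value of a \emph{certificate} of polynomial length that can be checked and evaluated in polynomial time. For $\I_H$, a certificate is a set $X$ with $D\setminus X$ consistent, and its value is $|X|$. For $\I_\eta$ we argue as in~\cite{GKP88}. The number $1-\I_\eta(D)$ is the maximum of $\eta$ subject to
\[
\sum_S\pi_S=1,\qquad \sum_{S\ni t}\pi_S-\eta-s_t=0\quad(t\in D),
\]
where $S$ ranges over the consistent sets and all variables are nonnegative. A basic optimal solution has at most $d+1$ nonzero entries. By Cramer's rule, their numerators and denominators are at most $(d+1)!$. So we take as certificates the distributions within these bounds, with value $1-\min_t\Pr[t\in S]$.

Guessing a certificate of value $\le v$ puts \UV\ in $NP$, and guessing one of value $<v$ puts \LV\ in $coNP$. Their conjunction \EV\ is in $D^p$. Binary search in $\{0,\dots,d\}$ finds $\I_H(D)$ with $O(\log d)$ queries. For $\I_\eta$, distinct certificate values differ by at least $\delta=1/((d+1)!)^2$. Polynomially many steps of binary search give $v$ with $\I_\eta(D)\le v<\I_\eta(D)+\delta$. Any certificate of value at most $v$ is then optimal, and the $NP$ oracle finds one bit by bit.

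\emph{Chains.} We use the recursion of~\cite{LK17}. The counts $|\MC|$ of different relations multiply, so consider one relation whose first FD $X\to Y$ has the smallest left-hand side. Split $D$ into blocks by $X$-value, and each block into subblocks by $Y$-value. Tuples in different blocks never conflict, and tuples in different subblocks of one block always do. Hence
\[
|\MC(D)|=\prod_{\text{blocks }Q}\ \ \sum_{\text{subblocks }Q'\text{ of }Q}|\MC(Q')|.
\]
The first FD holds inside each subblock, so we recurse with the other FDs and return $1$ when none is left. The depth is constant, and each level partitions $D$.
\qed
\end{proof}

\begin{theorem}\label{th:main}
All entries of Table~\ref{tab:complexity} hold: the memberships for every fixed scheme and set of denial constraints, and the hardness results already for~\eqref{eq:scheme}. For a chain of FDs, all four problems for $\I_A$ are solvable in polynomial time.
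\end{theorem}

\begin{proof}
Combine~\eqref{eq:CH}, Corollary~\ref{cor:hard}, and Propositions~\ref{prop:count} and~\ref{prop:upper}.
\qed
\end{proof}

\begin{remark}
The padded database also applies to $\I_{hs}$, which is not classified in~\cite{PG19}. If $\varphi$ is satisfiable, then $\I_{hs}(D_\varphi)\le4$. Otherwise five consistent sets cover at most $5m$ tuples, so $\I_{hs}(D_\varphi)\ge5$. Covers by at most $|D|$ sets serve as certificates. Hence, for $\I_{hs}$ under~\eqref{eq:scheme}, \UV\ is $NP$-complete and \LV\ is $coNP$-complete.
\end{remark}

\section{Rationality Postulates Satisfaction}\label{sec:postulates}

Theorems~1 and~2 of~\cite{PG19} list the postulates satisfied by two versions of the measures. The \emph{database version} $\I_x$ is the one used so far. In the \emph{propositional version} $I_x$, a database includes its constraints. It is measured through the knowledge base that consists of its tuples and of the formulas $g(c)$ for its violated constraints $c$. Unions and deletions are performed before this translation.

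If two constraints with the same translation are merged into one formula, as in \cite[Example~2]{PG19}, then deleting one of them changes nothing, and the Penalty postulate fails for all ten measures. We therefore adopt the following convention: \emph{distinct constraints count as distinct formulas}.

A set of tuples and formulas $g(c)$ is satisfiable exactly when those tuples satisfy those constraints, as one sees by making all other atoms false. So Definition~\ref{def:measures} also describes $I_x$, once the violated constraints are counted as members of the database along with the tuples. Unviolated constraints are free and are not counted. By the argument for~\eqref{eq:CH}, $I_C$ is the least number of \emph{tuples} meeting all minimal inconsistent sets.

Table~\ref{tab:postulates} states the postulates. There $U,U'$ are databases, $e,e'$ are possible members, and $N,N'$ are minimal inconsistent subsets of a database. A free member is \emph{safe} if it shares no atom with the others, and in the database version the two notions are identified. A postulate is satisfied if it holds for all schemes and denial constraints. In Almost Consistency the constraints may vary with $N$, since the postulate is otherwise vacuous.

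\begin{table}[t]
\centering\small
\begin{tabular}{||p{2.7cm}|p{5.4cm}|p{3.3cm}||}
\hline
Postulate & Requirement & Satisfied exactly by\\
\hline\hline
Free- (Safe-) Formula Independence & $I(U)=I(U\setminus\{e\})$ if $e$ is free (safe) & all but $nc$\\
\hline
Penalty & $I(U)>I(U\setminus\{e\})$ if $e$ is problematic & $M,\#,P,nc$\\
\hline
Dominance & $I(U\cup\{e\})\ge I(U\cup\{e'\})$ if $e$ is consistent and implies $e'$ & $B,hs,C,\eta$ (propositional); all (database)\\
\hline
Super-Additivity & $I(U\cup U')\ge I(U)+I(U')$ if $U\cap U'=\emptyset$ & $M,\#,P,H,nc,C$\\
\hline
MI-Separability & $I(U\cup U')=I(U)+I(U')$ if $\MI(U\cup U')$ is the disjoint union of $\MI(U)$ and $\MI(U')$ & $M,\#$\\
\hline
MI-Normalization & $I(N)=1$ & $B,M,H,nc,C$; also $hs$ (propositional only)\\
\hline
Attenuation & $I(N)>I(N')$ if $|N|<|N'|$ & $\#,\eta$\\
\hline
Equal Conflict & $I(N)=I(N')$ if $|N|=|N'|$ & all\\
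\hline
Almost Consistency & $I(N)\to0$ as $|N|\to\infty$ & $\#,\eta$\\
\hline
\end{tabular}
\vspace*{2mm}
\caption{The postulates and the subscripts of the measures that satisfy them. Entries apply to both versions unless marked.}
\label{tab:postulates}
\end{table}

The table differs from those of~\cite{PG19} in four entries: $I_A$ violates Penalty, both $I_A$ and $\I_A$ violate Super-Additivity, and $\I_\eta$ satisfies Attenuation. These four corrections are needed with or without our convention.

\begin{theorem}\label{th:postulates}
If distinct constraints count as distinct formulas, then Table~\ref{tab:postulates} is correct for both versions of the measures.
\end{theorem}

\begin{proof}
We refer to the measures by their subscripts.

\emph{The last four rows.} On a minimal inconsistent set of size $n$, the values are
\[
B=M=H=nc=C=1,\qquad \#=\eta=1/n,\qquad P=n,\qquad A=\max(n-1,1).
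\]
For $\eta$, the probabilities of the members add up to at most $n-1$, and omitting one member uniformly at random attains this bound. Also $hs=1$, except that $hs=\infty$ when $n=1$, which occurs only in the database version. A directed $k$-cycle in a binary relation, under the constraint forbidding closed walks of length $k$, gives $n=k$ in the database version and $n=k+1$ in the other. Disjoint cycles give different sizes within one database. The four rows follow.

\emph{The other positive entries.} A free member lies in no minimal inconsistent set and can be added to any consistent set, so it affects no measure except $nc$. Deleting a problematic member destroys a minimal inconsistent set and creates none, which lowers $M$, $\#$ and $P$. It also lowers $|U|$ without lowering the least size of an inconsistent subset, so it lowers $nc$.

If $U$ and $U'$ are disjoint, their minimal inconsistent sets remain so in $U\cup U'$ and lie in disjoint parts. This gives Super-Additivity for $M,\#,P,H,C$. For $nc$ we may assume that $U$ is inconsistent, and then $nc(U\cup U')\ge nc(U)+|U'|\ge nc(U)+nc(U')$. MI-Separability holds for $M$ and $\#$ because they are sums over $\MI$.

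A tuple implies no other tuple, which settles Dominance in the database version. In the propositional version, apart from the trivial cases where $e'$ is $e$ or is valid, both $e$ and $e'$ are constraints. Every set of tuples that satisfies $e$ then satisfies $e'$. So each cover, distribution or repairing set of tuple deletions for $U\cup\{e\}$ yields one at least as good for $U\cup\{e'\}$. This gives Dominance for $B,hs,\eta,C$.

\emph{The other negative entries.} Adding a tuple of an unconstrained relation to an inconsistent database raises $nc$. So $nc$ violates both independence postulates and MI-Separability.

For the rest, take the tuples $a_i=(0,0,0,i)$ and $b_i=(0,1,1,i)$, for $i=1,2$, over attributes $X,Y,Z,W$. The FDs $c:X\to Y$ and $c':X\to Z$ are both violated exactly by the four pairs $\{a_i,b_j\}$. Put
\[
U_1=\{a_1,b_1,c\},\qquad U_2=\{a_2,b_1,c\},\qquad U_3=\{a_2,b_2,c'\},
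\]
with the constraints left in the background in the database version. Passing from $U_1$ to $U_1\cup U_2$ or to $U_1\cup U_3$ only duplicates members: $a_2,b_2,c'$ lie in the same maximal consistent sets as $a_1,b_1,c$, respectively. So each of $B,A,hs,\eta$ takes one positive value on all five databases. Moreover, $H=C=1$ on $U_1$, $U_2$ and $U_1\cup U_2$. Consequently:
\begin{itemize}
\item deleting $a_2$ from $U_1\cup U_2$ refutes Penalty for $B,A,H,hs,C,\eta$;
\item the pair $U_1,U_2$ refutes MI-Separability for the same measures, and also for $P$ because the two share a problematic member;
\item the pair $U_1,U_3$ refutes Super-Additivity for $B,A,hs,\eta$.
\end{itemize}
Finally, let $U=\{a_1,a_2,b_1,b_2,c\}$ and $e=c$, and let $e'$ be the weaker FD $XW\to Y$. Adding $e$ changes nothing. Adding $e'$ creates the minimal inconsistent sets $\{a_1,b_1,e'\}$ and $\{a_2,b_2,e'\}$. This raises $M,\#,P$ and $nc$, takes $H$ from $1$ to $2$, and takes $A$ from $2$ to $4$. So these six propositional measures violate Dominance.
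\qed
\end{proof}

\section{Conclusions and Future Work}

The lower bounds in the classification of Parisi and Grant follow from two encodings of a CNF formula over the same pair of FDs. With two padding literals per clause, the encoding that makes minimum deletion hard also makes the probabilistic measure hard.

For $\I_\eta$, Table~\ref{tab:complexity} gives only membership for \EV\ and \IM, and we have not proved matching lower bounds. The argument used for $\I_H$ does not transfer, because on a union of independent parts $\I_\eta$ takes the maximum of the values rather than their sum. A different way of combining instances would be needed to close these two gaps.

\end{document}
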